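# Exact Correlated Equilibrium Without Breaking Symmetry in Compact Games with Polynomial Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ellipsoid Against Hope algorithm of Papadimitriou and Roughgarden [2008] treats interchangeable players alike, but Stein, Parrilo and Ozdaglar [2010] showed that it cannot always reach an exact correlated equilibrium. Jiang and Leyton-Brown [2010] made it exact by fixing the players' actions one at a time, so that the answer depends on how players and actions are numbered. We ask whether exactness requires this, and show that it does not. For every game representation with polynomial type and the polynomial expectation property, we compute in deterministic polynomial time an exact, rational correlated equilibrium that is *canonical*: relabeling the game merely relabels the equilibrium. The equilibrium therefore respects every symmetry of the game, although the algorithm never finds these symmetries. It is written as an affine combination of product distributions, in which some weights may be negative, and it can be evaluated and sampled efficiently. We also show that negative weights are unavoidable. There are $n$-player games satisfying both properties in which every symmetric correlated equilibrium takes $2^{\Omega(n^{1/3})}$ bits to write as a rational convex combination of product distributions, even if those product distributions are allowed to be asymmetric.

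## 1 Introduction

A game usually has many correlated equilibria (CE) [Aumann, 1974], so an algorithm that computes one is also a rule for selecting one. A basic requirement on such a rule is that it ignore the names of players and actions [Harsanyi & Selten, 1988]. For a game in normal form this is easy to arrange: take the CE of least Euclidean norm. For a compactly represented game, such as a graphical, polymatrix or action-graph game, the set of CE lies in a space of exponential dimension, and optimizing over it is often NP-hard [Papadimitriou & Roughgarden, 2008; Barman & Ligett, 2015].

Some CE of a compact game can nevertheless be found in polynomial time, provided that the representation has *polynomial type* and the *polynomial expectation property*. The Ellipsoid Against Hope algorithm [Papadimitriou & Roughgarden, 2008] collects product distributions while running the ellipsoid method on an infeasible dual program, and returns a convex combination of them. We study whether, under the same assumptions, one can compute an exact CE that does not depend on names.

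### 1.1 Symmetry versus exactness

Stein, Parrilo and Ozdaglar [2010] exhibited a symmetric three-player game in which no rational CE is a convex combination of symmetric product distributions. They concluded that the Ellipsoid Against Hope algorithm cannot be exact unless it breaks symmetry. They also showed that it can compute a symmetric $\epsilon$-CE in time polynomial in the input size and $\log(1/\epsilon)$.

Jiang and Leyton-Brown [2010] obtained exactness by breaking symmetry. Their separation oracle visits the players in order and assigns each a pure strategy, and they observe that it must make an asymmetric cut on the game of Stein *et al.* The extension to polyhedral games by Farina and Pipis [2024] specializes to this version of the algorithm.

Symmetry is easier to retain when it is known in advance. Papadimitriou and Roughgarden [2008] treat fully symmetric games, and Jiang and Leyton-Brown [2011] average cuts over cyclic shifts of interchangeable players. However, finding the symmetries of a game is as hard as graph isomorphism [Tewolde *et al.*, 2025]. Tewolde *et al.* show how to respect all symmetries without finding them in explicitly given two-player zero-sum games.

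One could also relabel the game at random before running an exact algorithm. This gives a way to *sample* from a CE that is independent of names. But that CE is an average over exponentially many runs, and the method provides neither an explicit description of it nor a way to compute its probabilities or expected utilities exactly. As with canonical labeling of graphs, the problem is to produce a single explicit answer.

### 1.2 Our results

We give a deterministic polynomial-time algorithm that computes an exact, rational CE for any representation with polynomial type and the polynomial expectation property, and that commutes with every isomorphism of games (Theorem 4.4). Two parties who hold different representations of the same game, with players and actions numbered differently, will compute the same equilibrium. To our knowledge, no earlier polynomial-time algorithm for this class produces an explicit exact CE that respects all symmetries.

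The output has the form $\sum_k\alpha_k\hat x^k$, where each $\hat x^k$ is a product distribution that respects all symmetries and the $\alpha_k$ sum to one. Some $\alpha_k$ may be negative, but the sum is a probability distribution. Thus we avoid the obstruction of Stein *et al.* by replacing "convex" with "affine". Signed mixtures are familiar from finite versions of de Finetti's theorem [Kerns & Székely, 2006]. Here we must also keep the mixture short and find it without knowing the symmetry group.

The main step is a rounding procedure (Theorem 4.3). For the same class of games, it turns any sufficiently accurate approximate CE, given as a mixture of product distributions, into an exact CE that is close to it in total variation. Polynomially many bits of accuracy suffice.

We then show that the change of output format is necessary (Theorem 5.1). The example of Stein *et al.* does not show this: it restricts the individual product distributions, and a symmetric CE may well be a mixture of asymmetric ones. We construct $n$-player, two-action games, with polynomial type and the polynomial expectation property, in which every rational convex combination of product distributions that forms a symmetric exact CE has binary encoding length $2^{\Omega(n^{1/3})}$. Hence no algorithm for the whole class can be exact, symmetric and polynomial-time while using the output format of Papadimitriou and Roughgarden or that of Jiang and Leyton-Brown.

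Section 2 gives definitions, and Section 3 gives a name-independent form of the approximate Ellipsoid Against Hope algorithm. Section 4 presents our algorithm, Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

Our notation mostly follows Jiang and Leyton-Brown [2010]. There are $n$ players. Player $p$ has action set $S_p$, and $m=\max_p|S_p|\ge2$. Her utility at a profile $s\in S=\prod_pS_p$ is an integer $u^p_s$ between $0$ and $u$. All logarithms are base 2.

Let $U$ be the matrix with a column for each profile and a row for each triple $(p,i,j)$ with $i,j\in S_p$, defined by
$$(U\mu)_{p,i,j}=\sum_{s\in S_{-p}}[u^p_{is}-u^p_{js}]\,\mu_{is}\qquad(\mu\in\mathbb R^S).$$
It has $N=\sum_p|S_p|^2$ rows, and its entries are integers in $[-u,u]$. A probability distribution $\mu$ on $S$ is a *CE* if $U\mu\ge0$, and an *$\epsilon$-CE* if $U\mu\ge-\epsilon\mathbf 1$.

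A *weight vector* $z$ assigns a number $z_{p,i}\ge0$ to each action $i$ of each player $p$. Define $\hat z\in\mathbb R^S$ by $\hat z_s=\prod_pz_{p,s_p}$. If each player's weights sum to one, then $z$ is a *mixed profile* and $\hat z$ is a *product distribution*. For any weight vector, $\hat z$ is zero or a positive multiple of a product distribution. A *mixture* is a convex combination of product distributions with positive coefficients.

We assume that the game's representation has two properties:

- *Polynomial type*: $n$ and $m$ are polynomially bounded in the representation size.
- *Polynomial expectation property*: expected utilities under a rational mixed profile can be computed exactly, in time polynomial in the sizes of the representation and the profile.

In particular $\log u$ is polynomially bounded, since pure profiles are mixed profiles. Writing $w_{p,i}=\sum_{s\in S_{-p}}u^p_{is}\prod_{p'\ne p}z_{p',s_{p'}}$, we have
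$$(U\hat z)_{p,i,j}=z_{p,i}(w_{p,i}-w_{p,j}).\tag{1}$$
So $U\hat z$ can be computed in polynomial time for every rational weight vector $z$. Our algorithms access the utilities only in this way.

An *isomorphism* $\phi$ from a game $G$ to a game $G'$ consists of a bijection $\pi$ between their players and bijections $S_p\to S'_{\pi(p)}$, such that $u'^{\,\pi(p)}_{\phi(s)}=u^p_s$ for all $p$ and $s$. It relabels every vector indexed by actions, profiles or rows, and
$$\widehat{\phi z}=\phi\hat z,\qquad U'(\phi\mu)=\phi(U\mu).\tag{2}$$
A *symmetry* of $G$ is an isomorphism from $G$ to itself. A vector is *symmetric* if every symmetry fixes it.

**Definition 2.1.** *A deterministic algorithm is* canonical *if the following holds for every isomorphism $\phi$ from $G$ to $G'$ and all representations of the two games. Its output on $G'$, with any further inputs relabeled by $\phi$, is its output on $G$ relabeled by $\phi$. Relabeling leaves scalars and positions in a list unchanged.*

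By (2) and induction on the steps of two parallel runs, an algorithm is canonical if it accesses utilities only through $z\mapsto U\hat z$ and no step's result depends on the names or order of players, actions or rows. It may sort numerical values, test membership in a span, and choose the first suitable item of a list that it has built. It may also take the lexicographically smallest solution of a bounded linear system whose variables are indexed by such a list. This last operation takes polynomial time by linear programming.

We use two standard results. The first is the guarantee of the finite-precision central-cut ellipsoid method, started from a ball containing the unit cube.

**Lemma 2.2** ([Grötschel *et al.*, 1988], Theorem 3.2.1 and its proof). *There is a deterministic procedure that, given $d\ge2$ and a rational $v\in(0,1)$, submits queries $\eta^1,\eta^2,\ldots\in\mathbb Q^d$ and receives a nonzero answer $a^k\in\mathbb Q^d$ to each. Whatever the answers, the number of queries and their encoding lengths are polynomial in $d$ and the encoding length of $v$. The running time is polynomial in these quantities and the lengths of the answers. At termination, the set*
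$$\{\eta\in[0,1]^d:\ a^k\cdot\eta\le a^k\cdot\eta^k\text{ for all }k\}$$
*has volume at most $v$.*

The second is a quantitative form of Hoffman's [1952] error bound.

**Lemma 2.3** ([Cook *et al.*, 1986], Theorem 5, with zero objective). *Let $W$ be an integer matrix with $d$ columns whose subdeterminants have absolute value at most $\Delta$. Suppose that $W\xi\ge r$ and that the system $W\xi'\ge r'$ is feasible. Then the latter system has a solution with $\|\xi'-\xi\|_\infty\le d\Delta\|r-r'\|_\infty$.*

## 3 The Approximate Ellipsoid Against Hope Algorithm

This section adapts the approximate algorithm of Stein *et al.* [2010]. We give a full proof because we need the whole computation to be canonical. The separation oracle goes back to Hart and Schmeidler [1989].

**Lemma 3.1** ([Papadimitriou & Roughgarden, 2008]). *Given a rational vector $y>0$ indexed by the rows of $U$, one can compute canonically and in polynomial time a mixed profile $x$ with $y^TU\hat x=0$.*

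*Proof.* For each $p$, the positive rates $y_{p,i,j}$ define an irreducible Markov chain on $S_p$. Let $x_p$ be its unique stationary distribution, so that $x_{p,i}\sum_jy_{p,i,j}=\sum_jx_{p,j}y_{p,j,i}$. When $y^TU\hat x$ is expanded using (1), the coefficient of $w_{p,i}$ is the difference between the two sides of this equation. □

To hide the names of the rows from the ellipsoid method, we borrow a device of Anderson, Dawar and Holm [2015]. We group the rows into an ordered list of cells and use one dual variable per cell. A cell is split only when the oracle distinguishes its members.

---

**Algorithm 1** Computes an $\epsilon$-CE, given an integer $b\ge1$ and a rational $\epsilon\in(0,1)$.

1. Start with two cells: first the rows $(p,i,i)$, then all other rows.

2. Let the cells be $C_1,\ldots,C_d$, and let $\sigma=\epsilon/(2^{b+1}N)$. Run the procedure of Lemma 2.2 with $v=\sigma^d/2$, handling each query $\eta$ as follows.

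   (a) If some $\eta_j\notin(0,1)$, take the least such $j$. Answer with the $j$th unit vector if $\eta_j\ge1$, and with its negative if $\eta_j\le0$.

   (b) Otherwise let $y$ equal $\eta_j$ on each $C_j$, and compute $x$ by Lemma 3.1.
   - If $U\hat x=0$, output $\hat x$ and stop.
   - If $U\hat x$ is nonconstant on some cell, split every cell according to the values of $U\hat x$. Order the new cells by old index and then by value. Discard all recorded profiles and restart Step 2.
   - Otherwise record $x$, and answer with the vector $a$ in which $a_j$ is the sum of $U\hat x$ over $C_j$.

3. Let $x^1,x^2,\ldots$ be the recorded profiles. Find the lexicographically smallest probability vector $\lambda$ with $\sum_k\lambda_kU\hat x^k\ge-\epsilon\mathbf 1$, or fail if none exists. Output the pairs $(\lambda_k,x^k)$ with $\lambda_k>0$.

---

**Lemma 3.2.** *Algorithm 1 is canonical and runs in time polynomial in the representation size, $b$ and the encoding length of $\epsilon$. Unless it fails, it outputs an $\epsilon$-CE that is a mixture of at most $N+1$ product distributions. It does not fail if $u\le2^b$.*

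*Proof.* The cells and their order are defined by numerical values alone. On isomorphic games the procedure of Lemma 2.2 therefore receives identical answers and makes identical queries, and Step 3 selects the same $\lambda$. So the algorithm is canonical. The selected $\lambda$ is a vertex of a polytope with $N+1$ constraints besides nonnegativity, and so has at most $N+1$ nonzero entries.

Suppose that $u\le2^b$ and Step 3 fails. Let $a^k$ be the answer associated with the recorded profile $x^k$. On $C_j$, the vector $U\hat x^k$ has the constant value $a^k_j/|C_j|$. Hence no convex combination of the $a^k$ is at least $-\epsilon\mathbf 1$. By the minimax theorem, some probability vector $\eta^*\in\mathbb R^d$ has $a^k\cdot\eta^*<-\epsilon$ for every $k$. (If nothing was recorded, take any probability vector.)

Consider the cube $\eta^*/2+[0,\sigma]^d$. It lies in $[0,1]^d$, so it satisfies all cuts from Step 2(a). By Lemma 3.1, the cuts from Step 2(b) are $a^k\cdot\eta\le0$. Since $\|a^k\|_1\le N2^b$, every point of the cube has
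$$a^k\cdot\eta\le-\epsilon/2+N2^b\sigma=0.$$
The cube has volume $\sigma^d>v$, contradicting Lemma 2.2.

Finally, each restart increases the number of cells, so there are fewer than $N$ restarts. Each run takes polynomial time by Lemmas 2.2 and 3.1. □

## 4 Our Algorithm

To make an approximate CE exact, we add a small signed correction to it. The difficulty is to keep the result nonnegative. Some profiles may have probability comparable to the error $\epsilon$, or far below it, and we cannot safely subtract anything there. Decreasing $\epsilon$ need not help, because the probabilities may decrease with it.

We therefore delete all profiles whose probability is below a threshold, and make corrections only on profiles far above that threshold. If the available corrections do not span enough directions, we find a new one and lower the threshold. This can happen at most $N$ times. The main point is that the corrections can be chosen to be integer vectors whose entries are bounded independently of the threshold. Each round then *adds* a fixed polynomial to the required number of bits, rather than multiplying that number.

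### 4.1 Truncated Product Distributions

Fix a rational mixture $\mu=\sum_k\lambda_k\hat x^k$, given as an ordered list. For $t\in(0,1]$ write $\langle t\rangle=\lceil\log(1/t)\rceil$, and put $\langle0\rangle=0$. The *level* of a profile $s$ in component $k$ is
$$\operatorname{lev}_k(s)=\langle\lambda_k\rangle+\sum_p\langle x^k_{p,s_p}\rangle.$$
Whenever $\hat x^k_s>0$,
$$2^{-\operatorname{lev}_k(s)}\le\lambda_k\hat x^k_s<2^{\,n+1-\operatorname{lev}_k(s)}.\tag{3}$$

For a weight vector $z$ and an integer $\ell$, let $[z]_{k,\ell}\in\mathbb R^S$ agree with $\hat z$ on the profiles with $\operatorname{lev}_k(s)\le\ell$ and vanish elsewhere. Levels are always computed from $\lambda_k$ and $x^k$, never from $z$. A standard interpolation argument shows that these truncations are easy to work with.

**Lemma 4.1.** *For rational $z$, one can canonically and in polynomial time write $[z]_{k,\ell}$ as a rational linear combination of product distributions. In particular, $U[z]_{k,\ell}$ can be computed in polynomial time.*

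*Proof.* Let $D=n\max_{p,i}\langle x^k_{p,i}\rangle$, which is at most $n$ times the encoding length of $x^k$. For $\theta=1,\ldots,D+1$, define the weight vector $z(\theta)$ by $z(\theta)_{p,i}=z_{p,i}\,\theta^{\langle x^k_{p,i}\rangle}$. Then
$$\widehat{z(\theta)}_s=\hat z_s\,\theta^{\operatorname{lev}_k(s)-\langle\lambda_k\rangle},$$
and the exponent lies in $\{0,\ldots,D\}$. Solve the nonsingular Vandermonde system
$$\sum_{\theta=1}^{D+1}\kappa_\theta\,\theta^e=\begin{cases}1&\text{if }e+\langle\lambda_k\rangle\le\ell,\\0&\text{otherwise,}\end{cases}\qquad e=0,\ldots,D.$$
Then $[z]_{k,\ell}=\sum_\theta\kappa_\theta\widehat{z(\theta)}$. Normalize the nonzero terms and drop the others. □

The next lemma plays the role that purification plays for Jiang and Leyton-Brown. It also simplifies a product distribution one variable at a time while preserving a property. Our variables, however, are the distinct *values* of the probabilities, so actions with equal probabilities are never separated.

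**Lemma 4.2.** *Let $V\subseteq\mathbb R^N$ be the span of given rational vectors, and suppose that $U[x^k]_{k,\ell}\notin V$. One can canonically and in polynomial time compute a weight vector $z$ with entries in $\{0,\ldots,n\}$, vanishing wherever $x^k$ does, such that $U[z]_{k,\ell}\notin V$.*

*Proof.* Let $\tau_1<\cdots<\tau_J$ be the distinct positive entries of $x^k$. For $t\in\mathbb R^J_{\ge0}$, let $z^t$ be obtained from $x^k$ by replacing every occurrence of each $\tau_j$ by $t_j$. The map $F(t)=U[z^t]_{k,\ell}$ is a polynomial of degree at most $n$ in each variable, and $F(\tau)\notin V$.

Start from $t=\tau$. For $j=1,\ldots,J$ in turn, replace $t_j$ by the least value in $\{0,\ldots,n\}$ that keeps $F(t)\notin V$. Such a value exists. Indeed, choose a linear functional that vanishes on $V$ but not at the current $F(t)$. Its composition with $F$ is a nonzero polynomial in $t_j$ of degree at most $n$, and so cannot vanish at all $n+1$ candidates.

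Output the final $z^t$. We use at most $nm(n+1)$ applications of Lemma 4.1 and as many span tests, and no choice refers to a name. □

### 4.2 Rounding to an Exact Equilibrium

Let $T$ be an upper bound on the number of components of $\mu$, and let $b\ge1$ and $h\ge0$ be integers. Put
$$B=2^b(2mn)^n,\qquad\gamma=\left\lceil\log\big(4T(NB)^{N+2}\big)\right\rceil,\qquad\mu^\ell=\sum_k\lambda_k[x^k]_{k,\ell}.\tag{4}$$
Note that $\gamma$ does not depend on the numbers appearing in $\mu$.

---

**Algorithm 2** Rounds a mixture $\mu$ to an exact CE, given $T$, $b$ and $h$.

1. Set $\ell=h+\gamma$ and $d=0$. Throughout, $V$ denotes the span of $Ug^1,\ldots,Ug^d$, so initially $V=\{0\}$.

2. While $U\mu^\ell\notin V$:

   (a) take the least $k$ with $U[x^k]_{k,\ell}\notin V$, and compute $z$ by Lemma 4.2;

   (b) set $g^{d+1}=[z]_{k,\ell}$, then increase $d$ by $1$ and $\ell$ by $\gamma$.

3. Let $\rho=2^{\gamma-\ell}/(2NB)$. Find the lexicographically smallest $\xi\in[-\rho,\rho]^d$ satisfying
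$$U\mu^\ell+\sum_{i=1}^d\xi_i\,Ug^i\ge0,$$
or fail if none exists.

4. Let $\nu=\mu^\ell+\sum_i\xi_ig^i$. Output $\mu^*=\nu/\sum_s\nu_s$, written as a combination of product distributions by Lemma 4.1.

---

**Theorem 4.3.** *For a representation with polynomial type and the polynomial expectation property, Algorithm 2 is canonical and runs in time polynomial in the representation size, the encoding length of $\mu$, and $T$, $b$ and $h$.*

1. *Unless it fails, it outputs an exact CE $\mu^*$ with $\|\mu^*-\mu\|_1\le2^{-h}$, written as a rational affine combination of product distributions.*
2. *It does not fail if $u\le2^b$ and $\mu$ is an $\epsilon$-CE with $\epsilon\le2^{-h-(N+1)\gamma}$.*

*Proof.* The index $k$ in Step 2(a) exists because $U\mu^\ell$ is a linear combination of the vectors $U[x^k]_{k,\ell}$. Each iteration increases $\dim V$. So the loop ends with
$$d\le N,\qquad h+\gamma\le\ell\le h+(N+1)\gamma,\qquad U\mu^\ell\in V.$$
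From now on $d$ and $\ell$ have their final values.

Truncation deletes from component $k$ only profiles of level at least $\ell+1$. By (3),
$$\|\mu-\mu^\ell\|_1\le T(2m)^n2^{-\ell}.\tag{5}$$
Each $g^i$ is an integer vector with
$$0\le g^i_s\le n^n\le B,\qquad\|g^i\|_1\le(mn)^n\le B/2.\tag{6}$$

We first prove part 1. Suppose that $g^i_s\ne0$ for some $i$, and let $k$ be the component from which $g^i$ was made. Then $\hat x^k_s>0$. Also $\operatorname{lev}_k(s)\le\ell-\gamma$, because $\ell$ was increased after $g^i$ was made. Hence $\mu^\ell_s\ge2^{\gamma-\ell}$ by (3), whereas
$$\sum_i|\xi_i|\,g^i_s\le N\rho B=\tfrac12\,2^{\gamma-\ell}.$$
At every other profile, $\nu_s=\mu^\ell_s$. Thus $\nu\ge0$, and $U\nu\ge0$ by Step 3.

By (5), (6) and $2^\gamma\ge4TB$,
$$\|\nu-\mu\|_1\le TB\,2^{-\ell}+\tfrac12N\rho B\le\tfrac14\,2^{\gamma-\ell}+\tfrac14\,2^{\gamma-\ell}\le\tfrac12\,2^{-h}.$$
In particular $\nu\ne0$, so $\mu^*$ is an exact CE. Normalization moves $\nu$ by $|1-\sum_s\nu_s|\le\|\nu-\mu\|_1$, and so $\|\mu^*-\mu\|_1\le2^{-h}$. The coefficients of the product distributions in $\mu^*$ sum to its total mass, which is one.

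We now prove part 2. Let $r=U\mu^\ell$. If $d=0$ then $r=0$ and Step 3 succeeds, so assume $d\ge1$. The hypotheses give $\epsilon\le2^{-\ell}$ and $u(2m)^n\le B$. By (5), every entry of $r$ is at least
$$-\epsilon-uT(2m)^n2^{-\ell}\ge-2TB\,2^{-\ell}.$$

Let $W$ be the matrix with columns $Ug^1,\ldots,Ug^d$. Its entries are integers of absolute value at most $u(mn)^n\le B$, so its subdeterminants have absolute value at most $(NB)^N$. The system $W\xi\ge-r$ is feasible, with equality, because $r\in V$. The system $W\xi\ge-r^+$, where $r^+$ is the positive part of $r$, has the solution $0$. By Lemma 2.3, the first system has a solution with
$$\|\xi\|_\infty\le N(NB)^N\cdot2TB\,2^{-\ell}=2T(NB)^{N+1}2^{-\ell}\le\rho,$$
where the last inequality is the choice of $\gamma$. So Step 3 succeeds.

It remains to consider running time and canonicity. The numbers $\gamma$ and $\ell$ are polynomially bounded, and vectors indexed by $S$ are stored only through Lemma 4.1. There are at most $N$ iterations, each taking polynomial time by Lemmas 4.1 and 4.2, and Step 3 has polynomial size. Both lemmas are canonical. The only other choices are the least $k$ and the lexicographically smallest $\xi$, and both refer only to positions in lists. □

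The theorem applies to any sufficiently accurate mixture, however it was found. For example, with $T=1$ it rounds a sufficiently accurate approximate Nash equilibrium to an exact rational CE that is nearly a product distribution.

### 4.3 The Canonical Equilibrium

We now combine the two algorithms. A bound on $u$ read from the input could depend on the representation, so we search for a sufficient value of $b$ instead.

**Theorem 4.4.** *There is a canonical polynomial-time algorithm that, given a representation with polynomial type and the polynomial expectation property, outputs rational numbers $\alpha_1,\ldots,\alpha_L$ summing to one and rational mixed profiles $x^1,\ldots,x^L$ such that $\mu^*=\sum_k\alpha_k\hat x^k$ is an exact CE. The equilibrium $\mu^*$ and every $x^k$ are symmetric. Probabilities of profiles and expected utilities under $\mu^*$ can be computed exactly in polynomial time, and $\mu^*$ can be sampled exactly in expected polynomial time.*

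*Proof.* Set $T=N+1$ and $h=0$. For $b=1,2,\ldots$, compute $\gamma$ from (4), run Algorithm 1 with $\epsilon=2^{-(N+1)\gamma}$, and pass its output to Algorithm 2. Stop at the first $b$ for which neither algorithm fails.

Part 1 of Theorem 4.3 does not assume $u\le2^b$, so the output is an exact CE whenever we stop. By Lemma 3.2 and part 2 of Theorem 4.3, we stop no later than the first $b$ with $2^b\ge u$. The total time is therefore polynomial.

Both algorithms are canonical. On isomorphic games they thus stop at the same $b$ and give corresponding outputs. Taking the isomorphism to be a symmetry shows that every $x^k$, and hence $\mu^*$, is symmetric.

Expected utilities are computed by linearity. The probability under $\mu^*$ that players $1,\ldots,p$ play $s_1,\ldots,s_p$ is
$$\sum_k\alpha_k\prod_{p'\le p}x^k_{p',s_{p'}}.$$
So we can compute each player's conditional distribution given the actions of the earlier players, and draw the actions in turn. Each draw is from an explicit rational distribution, which takes expected polynomial time with fair coins. □

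## 5 Negative Weights Are Necessary

Every game has a symmetric Nash equilibrium [Nash, 1951], so over the reals one product distribution is enough to form a symmetric CE. Every game with integer utilities also has a short rational mixture that forms a CE, namely a vertex of the CE polytope. We now show that symmetry and short rational mixtures are incompatible in general.

Fix an integer $q\ge3$, and let $K=q^2+2q+2$ and $\Lambda=2^{3q+4}$. The game $G_q$ has $K$ *teams* of $2q$ players each, so $n=2qK\le4q^3$. Every player has actions $0$ and $1$. Let $c_k$ be the number of players in team $k$ who play $1$, and let $f_k=c_k/(2q)$. Define functions of the profile by
$$H_0=1,\qquad H_k=f_k\big(H_{k-1}-\Lambda\,\mathbf 1[c_k>q]\big).$$
A player $p$ in team $k$ receives $0$ for action $0$. For action $1$ she receives
$$D_p=H_{k-1}-(\Lambda+1)\,\mathbf 1[\text{at least $q$ of her teammates play }1].$$

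Multiplying all utilities by $(2q)^K$ and adding a common constant makes them nonnegative integers without changing the CE or the symmetries. We work with the unscaled utilities. Under a product distribution the teams are independent, and the distribution of each count can be computed by dynamic programming. The recursion then gives every $E[H_k]$ and $E[D_p]$. So, with $q$ written in unary, these games have polynomial type and the polynomial expectation property. Every permutation of the players within a team is a symmetry.

**Theorem 5.1.** *Let $\mu$ be a symmetric exact CE of $G_q$, written as a mixture of $T$ product distributions that need not be symmetric. Then either $T\ge2^q$, or in some component some player plays $1$ with a positive probability of at most*
$$2q\cdot2^{-(2^q-1)/(2q)}.$$
*In particular, if the mixture is rational, its binary encoding length is $2^{\Omega(n^{1/3})}$.*

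Doubly exponentially small probabilities are known to occur in Nash equilibria, through repeated squaring [Etessami & Yannakakis, 2010]. The CE constraints are linear and cannot force this by themselves. In our proof the nonlinearity comes from requiring a short mixture to be symmetric. The first step is the following lemma.

**Lemma 5.2.** *If a symmetric CE $\mu$ of $G_q$ is a mixture of $T<2^q$ product distributions, then $E_\mu[H_K]>0$.*

*Proof.* We show by induction that $E_\mu[H_k]>0$, starting from $H_0=1$. The incentive constraints of a player $p$ in team $k$ are
$$E_\mu[s_pD_p]\ge0,\qquad E_\mu[(1-s_p)D_p]\le0.\tag{7}$$

Suppose first that $\Pr_\mu[c_k>q]>0$. The average of $s_pD_p$ over the team is $H_k-f_k\mathbf 1[c_k>q]$. So the first inequality in (7) gives
$$E_\mu[H_k]\ge E_\mu\big[f_k\mathbf 1[c_k>q]\big]>0.$$

Suppose instead that $\Pr_\mu[c_k>q]=0$. Then in each component, at most $q$ members of the team play $1$ with positive probability. For each component, therefore, at most one $q$-element subset of the team can occur as the set of members who play $1$. There are $\binom{2q}{q}\ge2^q>T$ such subsets, so some subset never occurs. By symmetry, none does.

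Thus $c_k<q$ almost surely, and so $D_p=H_{k-1}$ and $H_k=f_kH_{k-1}$ almost surely. Averaging the second inequality in (7) over the team gives $E_\mu[H_k]\ge E_\mu[H_{k-1}]>0$. □

*Proof of Theorem 5.1.* Let $\mu=\sum_t\lambda_t\hat x^t$ have $T<2^q$ components. We find a component in which overcrowded teams are rare, show that it treats most teams almost symmetrically, and deduce that its probabilities decay doubly exponentially.

Unrolling the recursion gives
$$H_K=\prod_{k=1}^Kf_k-\Lambda\sum_{j=1}^K\mathbf 1[c_j>q]\prod_{k=j}^Kf_k.$$
For a mixed profile $x$, write
$$e_k=E_x[f_k],\qquad P_k=e_1\cdots e_k,\qquad\beta_k=\Pr{}_x[c_k>q],$$
with $P_0=1$. The teams are independent under $x$, and $f_j>1/2$ when $c_j>q$. Hence
$$E_x[H_K]\le P_K-\frac\Lambda2\sum_j\beta_j\,e_{j+1}\cdots e_K\le P_K.\tag{8}$$

Let $\Pi=E_\mu[\prod_kf_k]=\sum_t\lambda_tP_K(x^t)$. By Lemma 5.2, $\Pi\ge E_\mu[H_K]>0$. Call component $t$ *heavy* if $\lambda_tP_K(x^t)\ge\Pi/(2T)$. The heavy components contribute more than half of $\Pi$. If each of them had $E_x[H_K]\le-P_K$, then bounding the other components by (8) would give $E_\mu[H_K]<0$. So some heavy component has $E_x[H_K]>-P_K$.

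Fix this component $x$, with weight $\lambda$. Every $e_k$ is positive because $x$ is heavy. Dividing (8) by $P_K$ gives
$$\beta_k<4P_k/\Lambda\qquad\text{for all }k.\tag{9}$$

Next we use symmetry. Choose one player from each team. The probability under $\mu$ that they all play $1$ is the same for every choice, and its average over all choices is $\Pi$. So it always equals $\Pi$. From team $k$, choose a player whose probability $\bar e_k$ of playing $1$ under $x$ is largest. Then
$$\lambda\prod_k\bar e_k\le\Pi\le2T\lambda\prod_ke_k,$$
and therefore $\prod_k(\bar e_k/e_k)<2^{q+1}$. Every factor is at least $1$. Call team $k$ *balanced* if $\bar e_k\le\frac32e_k$. Since $(3/2)^2>2$, fewer than $2q+2$ teams are unbalanced, and so at least $q^2$ are balanced.

Consider a balanced team $k$, and suppose that exactly $a$ of its members play $1$ with probability at least $e_k/4$. Then
$$2qe_k\le\tfrac32e_k\,a+\tfrac14e_k(2q-a),$$
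so $a\ge6q/5>q$. It follows that $\beta_k\ge(e_k/4)^{q+1}$. Combining this with (9) and $P_k=P_{k-1}e_k$ gives
$$e_k^{\,q}<4^{q+2}P_{k-1}/\Lambda=2^{-q}P_{k-1}.\tag{10}$$

Finally, let $\psi_k=q+\log(1/P_k)$. This sequence is nondecreasing, and $\psi_0=q$. At each balanced team, (10) says that $\log(1/e_k)>\psi_{k-1}/q$, so $\psi_k>(1+1/q)\psi_{k-1}$. Therefore
$$\psi_K\ge q(1+1/q)^{q^2}\ge q2^q,$$
which means that $\sum_k\log(1/e_k)\ge q(2^q-1)$. Since $K\le2q^2$, some team has $0<e_k\le2^{-(2^q-1)/(2q)}$. For this team $0<\bar e_k\le2qe_k$, as required.

A positive rational number this small has a denominator of $2^{\Omega(q)}$ bits. A list of $2^q$ components also takes at least $2^q$ bits. Since $q\ge(n/4)^{1/3}$, the bound on the encoding length follows. □

## 6 Conclusion

For representations with polynomial type and the polynomial expectation property, an exact CE can be selected in polynomial time by a rule that depends on the game alone, and not on its labels or encoding. The cost is a change in how the equilibrium is written: affine combinations of product distributions always suffice, while convex combinations can require $2^{\Omega(n^{1/3})}$ bits. Since pure profiles are product distributions, Theorem 5.1 also shows that the polynomial-sized supports of Jiang and Leyton-Brown cannot be retained in general.

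We have not tried to optimize the running time or the exponent $1/3$. The utilities in our lower bound involve interactions among many players at once, so that bound says nothing about polymatrix games or graphical games of bounded degree.
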